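# A Sharp Shearer Inequality for Separable Convex Programs: Central Laws, Sensitivity Analysis and Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider programs with a separable convex objective and constraints $Ax=b$, in real or in integer variables. We study their *central laws*: the Gibbs distributions on the feasible set and the uniform distribution on the optimal set. We first prove that Shearer's entropy inequality for independent variables holds for every central law, once the coordinate directions are replaced by the circuits of $A$ (by its Graver basis in the integer case). The constant is independent of the right-hand side, the objective and the centrality parameter, and for each $A$ it is the best such constant. For bounded feasible sets, we use it to compare simultaneous changes in the data with changes made one at a time. We then determine the exact worst-case spectral gap of every heat-bath walk along finitely many subspaces, and show that relative entropy decays at least at this rate. In particular, the optimal solutions of an integer linear program with bounded variables can be sampled almost uniformly, and counted approximately, in polynomial time when the Graver basis and one optimal solution are given.

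**Key words:** Sensitivity analysis, central path, Shearer's inequality, circuits, Graver basis, heat-bath walk.

**AMS subject classification:** 90C31, 90C05, 90C10, 60J10, 94A17.

## 1 Introduction

A model with uncertain data is poorly described by a single vertex solution. This is the reason for basing sensitivity analysis on central solutions, which represent a whole set of optimal or nearly optimal points. The difficulty is to obtain estimates that remain valid as the centrality parameter $\mu$ tends to zero. The bounds of Nunez and Freund [22] deteriorate in this limit. Holder, Sturm and Zhang [17] proved that the response of the analytic central path to a change in the right-hand side is bounded in terms of the matrix $A$ alone. They also showed that a small change in the objective can move the end of the path drastically.

We look for statements that depend only on $A$ and also cover changes in the objective. To this end we replace the central point by a probability distribution. For an objective $\varphi$, the *central law* has density proportional to $e^{-\varphi/\mu}$ on the feasible set, and for $\mu=0$ it is uniform on the optimal set. In linear programming its mean traces the central path of the entropic barrier [1, 6]. The definition makes equal sense for integer programs. Two questions arise:

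- How is the effect of many simultaneous changes related to the effects of the individual changes?
- After the data have changed, how many small re-optimizations are needed to become central again?

Suppose that the objective is separable and there are no equations. Then the variables are independent, and both questions are answered by Shearer's inequality [10]. Equations destroy independence. For dependent variables, sharp inequalities of this type are known for special laws, such as Gaussian laws and the uniform laws on the sphere, the simplex and the symmetric group; see Carlen, Lieb and Loss [9], Barthe et al. [3], and Caputo and Salez [7]. Ascolani, Lavenant and Zanella [2] treat smooth, strongly log-concave laws, with a rate that depends on a condition number.

In the integer case the second question concerns the random walks of Diaconis and Sturmfels [13]. Polynomial mixing is known, for example, for two-way tables with a fixed number of rows [11, 14]. Stanley and Windisch [27] give sufficient conditions for a spectral gap that is uniform over right-hand sides. For optimization, on the other hand, there is a general answer: line searches along the Graver basis minimize any separable convex function at a geometric rate [16].

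In this paper we give a general answer for central laws. Let $\mathcal G$ be the set of circuits of $A$ in the real case, and its Graver basis in the integer case. Write $D$ for relative entropy and $M\nu$ for the image of a law $\nu$ under a matrix $M$. We prove that, for every central law $\pi$ of a separable convex program with constraints $Ax=b$,

$$
\sum_{j=1}^k\alpha_j\,D(M_j\nu\,\|\,M_j\pi)\;\le\;\Big(\max_{g\in\mathcal G}\sum_{j:\,M_jg\ne0}\alpha_j\Big)\,D(\nu\,\|\,\pi). \tag{1.1}
$$

The law $\nu$, the matrices $M_j$ and the weights $\alpha_j>0$ are arbitrary. No smoothness, nondegeneracy or Slater condition is required. For any given $A$, $M_j$ and $\alpha_j$, no smaller constant works for all such programs.

One consequence is that resampling along a random direction of $\mathcal G$ contracts relative entropy by the factor $1-1/|\mathcal G|$, for every right-hand side. This gives polynomial sampling and approximate counting for bounded $N$-fold integer programs with fixed blocks. To our knowledge, both (1.1) and these consequences are new.

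Our proof borrows three ideas. Conformal decomposition is used as in [16]. A resampling step is compared with a partial transport, as in [2]. The transport comes from a slowed-down Schrödinger bridge, a device of Léonard [21] that Samson [26] used to prove convexity of entropy on graphs. The new step is to give each element of $\mathcal G$ its own independent coordinate, with weights that make the bridge conformal in the limit. The classical Shearer inequality can then be applied from both ends of the bridge.

Section 2 introduces central laws and proves (1.1) and its sharpness. Section 3 treats the first question and Section 4 the second. Section 5 contains some final remarks.

## 2 Central laws and circuits

Let $\Lambda$ be $\mathbb R$ (the *real case*) or $\mathbb Z$ (the *integer case*). Consider the program

$$
\begin{array}{lll}
(P) & \text{minimize} & \varphi(x)=c^Tx+\sum_{i=1}^n f_i(x_i)\\
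& \text{subject to} & Ax=b,\quad x\in\Lambda^n,
\end{array}
$$

where each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex. The matrix $A$ has rank $m<n$, and is integral in the integer case. Bounds on the variables are included in the $f_i$. For a standard linear program, $f_i$ is $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Let $\mathcal P\neq\emptyset$ be the set of feasible points with finite objective, and let $\mathcal P^*$ be the optimal set.

For $\mu>0$ put $C=\mathcal P$, and let $\pi$ have density proportional to $e^{-\varphi/\mu}$ on $C$. For $\mu=0$ put $C=\mathcal P^*$, and let $\pi$ be uniform on $C$. Densities refer to Lebesgue measure on the affine hull of $C$ in the real case, and to counting measure in the integer case. Whenever $C$ is nonempty and the normalizing integral is finite, we call $\pi$ a *central law* of $(P)$. We write its density on $C$ as $e^{-w}$.

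The relative entropy is $D(\nu\|\pi)=\int\log(d\nu/d\pi)\,d\nu$, and is $+\infty$ if $\nu$ has no density with respect to $\pi$. We use its standard properties [24]: convexity, the chain rule, lower semicontinuity under weak convergence, and the data processing inequality $D(M\nu\|M\pi)\le D(\nu\|\pi)$.

For independent variables, Shearer's inequality improves on data processing by counting how often each coordinate direction is seen by the maps $M_j$. We therefore ask:

> *Which directions take the place of the coordinate directions when the equations $Ax=b$ are imposed?*

Let $L=\{z\in\Lambda^n:Az=0\}$. Write $y\sqsubseteq z$ if $y_iz_i\ge0$ and $|y_i|\le|z_i|$ for all $i$.

- In the real case, a *circuit* is a nonzero vector of $L$ with minimal support. We let $\mathcal G$ contain one circuit for each such support. A circuit has at most $m+1$ nonzero entries, and $|\mathcal G|\le\binom n{m+1}$.
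- In the integer case, the *Graver basis* consists of the $\sqsubseteq$-minimal nonzero vectors of $L$. We let $\mathcal G$ contain one vector from each opposite pair.

The following fact is classical [15, 25].

**Proposition 2.1** *The set $\mathcal G$ is finite. Every $z\in L$ has a conformal decomposition, that is, $z=\sum_{g\in\mathcal G}\lambda_gg$ with $\lambda_g\in\Lambda$ and $\lambda_gg\sqsubseteq z$ for all $g$.*

Separability enters through the next lemma.

**Lemma 2.1** *Let $x,x+z\in C$. If $y\in L$ and $y\sqsubseteq z$, then $x+y$ and $x+z-y$ belong to $C$, and*

$$
w(x+y)+w(x+z-y)\le w(x)+w(x+z). \tag{2.1}
$$

*If finitely many such vectors $y$ have weighted average $\gamma z$, where $0\le\gamma\le1$, then the corresponding average of $w(x+y)$ is at most $(1-\gamma)w(x)+\gamma w(x+z)$.*

**Proof.** Let $\varphi_i(s)=c_is+f_i(s)$. If $z_i=0$, then $y_i=0$. Otherwise $t_i=y_i/z_i\in[0,1]$, and

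$$
\varphi_i(x_i+y_i)\le(1-t_i)\varphi_i(x_i)+t_i\varphi_i(x_i+z_i).
$$

Summing over $i$ gives both inequalities with $\varphi$ in place of $w$. This proves the lemma for $\mu>0$. For $\mu=0$, the first inequality for $\varphi$ shows that $x+y$ and $x+z-y$ are optimal, and $w$ is constant on $C$.

**Q.E.D.**

Let $\mathcal G_0$ be the set of $g\in\mathcal G$ such that $\lambda g\in C-C$ for some nonzero $\lambda\in\Lambda$. Let $L_0$ be the set of $\Lambda$-linear combinations of $\mathcal G_0$. By Proposition 2.1 and Lemma 2.1, each vector of $C-C$ has a conformal decomposition that uses only $\mathcal G_0$. Hence $C$ lies in a single translate $F$ of $L_0$, and in the real case $F$ is the affine hull of $C$. If $\mathcal G_0$ is empty, then $C$ is a point and (1.1) is trivial. We assume in the proof that $\mathcal G_0\neq\emptyset$.

Put $\eta(s)=s\log s$, with $\eta(0)=0$. Let $Y\in F$ be a random vector with finite mean. Its entropy is $H(Y)=-\int_F\eta(\rho)$ if it has a density $\rho$, and is $-\infty$ otherwise. If $\sigma$ is the law on $F$ with density proportional to $e^{-\|x\|_1}$, then

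$$
H(Y)=\mathbb E\|Y\|_1-D(\operatorname{law}Y\,\|\,\sigma)+\text{const}. \tag{2.2}
$$

A random subset $T$ of $\mathcal G_0$ is called *$\gamma$-balanced* if it contains each element with probability exactly $\gamma$. Averages over $T$ are written $\operatorname{Ave}$, to distinguish them from other expectations. We write $T^c=\mathcal G_0\setminus T$.

Two known results are needed. The first is Shearer's inequality [10] in its form for product measures, for which we recall the short proof.

**Lemma 2.2** *Let $\xi_g$, $g\in\mathcal G_0$, be independent, and let $W\ge0$ be a bounded measurable function of them. If $T$ is $\gamma$-balanced, then*

$$
\operatorname{Ave}\ \mathbb E\,\eta\big(\mathbb E[W\mid\xi_g,\ g\in T]\big)\le\gamma\,\mathbb E\,\eta(W)+(1-\gamma)\,\eta(\mathbb EW).
$$

**Proof.** The case $\mathbb EW=0$ is trivial, so by scaling assume $\mathbb EW=1$. Let $\kappa$ be the law of $\xi$, and let $Q=W\kappa$. The quantity being averaged is $D(Q_T\|\kappa_T)$, where the subscript denotes the marginal on $T$.

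Order $\mathcal G_0$. Let $d_g$ be the $Q$-expected relative entropy, with respect to $\kappa_{\{g\}}$, of the conditional law of $\xi_g$ given all earlier coordinates. By the chain rule, $\sum_gd_g=\mathbb E\,\eta(W)$. In the chain rule for $Q_T$ one conditions on fewer coordinates, which by convexity cannot increase any term. Thus $D(Q_T\|\kappa_T)\le\sum_{g\in T}d_g$. Now average over $T$.

**Q.E.D.**

The second result is the solvability of the Schrödinger system. For finite sets it is the scaling theorem for positive matrices.

**Lemma 2.3** *Let $\nu_0,\nu_1$ be probability measures on compact sets $S_0,S_1\subset\mathbb R^n$, and let $K$ be continuous and positive on $S_0\times S_1$. There are finite measures $\zeta_0,\zeta_1$ on these sets such that $K(x,y)\,\zeta_0(dx)\,\zeta_1(dy)$ has marginals $\nu_0$ and $\nu_1$.*

**Proof.** See Beurling [4].

**Q.E.D.**

Since $K$ lies between two positive constants, the marginal equations show that $\zeta_i$ has a bounded density with respect to $\nu_i$.

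We come to the main construction. It transports one law to another by a conformal sum of moves, in such a way that performing only some of the moves retains enough entropy.

**Lemma 2.4** *Let $\nu_0,\nu_1$ be laws carried by a bounded subset of $C$, with bounded densities on $F$. There is a random pair $(X,\lambda)\in F\times\Lambda^{\mathcal G_0}$ such that the vectors*

$$
X_T=X+\sum_{g\in T}\lambda_gg\quad(T\subseteq\mathcal G_0),\qquad X'=X_{\mathcal G_0},
$$

*have the following properties.*

*(a) $X$ has law $\nu_0$ and $X'$ has law $\nu_1$.*

*(b) Almost surely, $X_T-X\sqsubseteq X'-X$ for all $T$.*

*(c) For every $\gamma$-balanced $T$,*

$$
\operatorname{Ave}H(X_T)\ge(1-\gamma)H(X)+\gamma H(X').
$$

**Proof.** For each $\tau>2$ we construct a pair satisfying (a) and (c). Property (b) is obtained as $\tau\to\infty$.

*Step 1: construction.* Define

$$
G\lambda=\sum_{g\in\mathcal G_0}\lambda_gg,\qquad \ell(\lambda)=\sum_{g\in\mathcal G_0}|\lambda_g|\,\|g\|_1 .
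$$

Let $\kappa$ be the law on $\Lambda^{\mathcal G_0}$ with density proportional to $e^{-\tau\ell(\lambda)}$, and let $\xi$ have law $\kappa$. The coordinates of $\xi$ are independent. Put $Y_T=\sum_{g\in T}\xi_gg$.

The vector $G\xi$ has a positive continuous density $K$ on $L_0$. In the integer case this holds because $\mathcal G_0$ generates $L_0$. In the real case choose a basis $T\subseteq\mathcal G_0$ of $L_0$. Then $Y_T$ has a bounded, positive, continuous density, and adding the independent vector $Y_{T^c}$ preserves these properties.

Apply Lemma 2.3 to the kernel $K(y-x)$. We obtain bounded functions $p,q\ge0$ on $F$, with bounded supports, such that $p(x)K(y-x)q(y)$ is a joint density with marginals $\nu_0,\nu_1$. Give $(X,\lambda)$ the law

$$
p(x)\,q(x+G\lambda)\,dx\,\kappa(d\lambda). \tag{2.3}
$$

Then (a) holds.

*Step 2: entropy.* Put

$$
p_T(y)=\mathbb E\,p(y-Y_T),\qquad q_T(y)=\mathbb E\,q(y+Y_T).
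$$

These functions are bounded and integrable. Substitute $y=x+\sum_{g\in T}\lambda_gg$ in (2.3). Since $Y_T$ and $Y_{T^c}$ are independent, $X_T$ has density $p_Tq_{T^c}$. Therefore

$$
-H(X_T)=I(T)+J(T),\qquad I(T)=\int_F\eta(p_T)\,q_{T^c},\qquad J(T)=\int_Fp_T\,\eta(q_{T^c}).
$$

Both integrals converge absolutely. By Fubini's theorem and translation invariance,

$$
\begin{aligned}
I(T)&=\int_Fq(y)\;\mathbb E\,\eta\big(\mathbb E[\,p(y-G\xi)\mid\xi_g,\ g\in T^c]\big)\,dy,\\
J(T)&=\int_Fp(x)\;\mathbb E\,\eta\big(\mathbb E[\,q(x+G\xi)\mid\xi_g,\ g\in T]\big)\,dx .
\end{aligned}
$$

Apply Lemma 2.2 under each integral sign, noting that $T^c$ is $(1-\gamma)$-balanced. This gives

$$
\operatorname{Ave}I(T)\le(1-\gamma)I(\emptyset)+\gamma I(\mathcal G_0),\qquad
\operatorname{Ave}J(T)\le(1-\gamma)J(\emptyset)+\gamma J(\mathcal G_0).
$$

The sum of these inequalities is (c).

*Step 3: approximate conformality.* Let $Z=X'-X=G\lambda$ and

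$$
\Delta=\ell(\lambda)-\|Z\|_1\ge0 .
$$

By (a), almost surely $Z\in C-C$ and $\|Z\|_1\le R$, where $R$ is independent of $\tau$.

Condition on $X$ and $Z$. A conformal decomposition gives $\lambda^*$ with $G\lambda^*=Z$ and $\ell(\lambda^*)=\|Z\|_1$. Let $\Gamma=\{s\in\Lambda^{\mathcal G_0}:Gs=0\}$, with Lebesgue or counting measure. By (2.3), the conditional law of $s=\lambda-\lambda^*$ has density proportional to $e^{-\tau\Delta}$ on $\Gamma$. The triangle inequality gives

$$
\ell(s)-2R\le\Delta\le\ell(s).
$$

For $\Delta>\epsilon>0$ we have $\Delta e^{-\tau\Delta}\le e^{-(\tau-2)\epsilon}e^{-\Delta}$. Hence

$$
\mathbb E[\Delta\mid X,Z]\le\epsilon+e^{2R-(\tau-2)\epsilon}\,
\frac{\int_\Gamma e^{-\ell(s)}\,ds}{\int_\Gamma e^{-\tau\ell(s)}\,ds}.
$$

In the real case the quotient equals $\tau^{\dim\Gamma}$. In the integer case it is bounded, since its denominator is at least $1$. As $\epsilon$ is arbitrary, $\mathbb E\Delta\to0$ when $\tau\to\infty$.

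*Step 4: the limit.* Since $X$ is bounded and $\ell(\lambda)\le R+\Delta$, the laws (2.3) converge weakly along some sequence $\tau\to\infty$. The limit satisfies (a). It also satisfies $\ell(\lambda)=\|G\lambda\|_1$ almost surely. This equality means that, for each $i$, no two of the numbers $\lambda_gg_i$ have opposite signs. So (b) holds.

Finally, $\|X_T\|_1\le\|X\|_1+R+\Delta$ and $\mathbb E\Delta\to0$. The variables $\|X_T\|_1$ are therefore uniformly integrable along the sequence, and their means converge. By (2.2) and the lower semicontinuity of $D$, the entropy of the limiting $X_T$ is at least the upper limit of the entropies along the sequence. The right side of (c) is independent of $\tau$, and there are finitely many sets $T$. Thus (c) holds in the limit.

**Q.E.D.**

Let $M_1,\dots,M_k$ be real matrices with $n$ columns, and let $\alpha_1,\dots,\alpha_k>0$. Define

$$
\beta=\max_{g\in\mathcal G}\sum_{j:\,M_jg\ne0}\alpha_j. \tag{2.4}
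$$

**Theorem 2.1** *Let $\pi$ be a central law of $(P)$, in the real or the integer case, with any $\mu\ge0$. For every law $\nu$ with $D(\nu\|\pi)<\infty$,*

$$
\sum_{j=1}^k\alpha_j\,D(M_j\nu\,\|\,M_j\pi)\le\beta\,D(\nu\,\|\,\pi). \tag{2.5}
$$

**Proof.** Normalize so that $\sum_j\alpha_j=1$, and put $\gamma=1-\beta$. If $\gamma=0$, then (2.5) follows from data processing. Suppose that $\gamma>0$. For each $g$ we have

$$
\gamma_g:=\sum_{j:\,M_jg=0}\alpha_j\ge\gamma .
$$

Draw $j$ with probability $\alpha_j$. Then form $T$ by including each $g\in\mathcal G_0$ that satisfies $M_jg=0$ with probability $\gamma/\gamma_g$. This set $T$ is $\gamma$-balanced.

Let $h=d\nu/d\pi$, and for large $N$ define

$$
B_N=\{x\in C:\ \|x\|_1\le N,\ |w(x)|\le N,\ h(x)\le N\}.
$$

Apply Lemma 2.4 to $\nu_0=\nu(\cdot\mid B_N)$ and $\nu_1=\pi(\cdot\mid B_N)$. By (b) and Lemma 2.1, each $X_T$ lies in $C$ almost surely. It is also bounded. The variable $w(X_T)$ is bounded below, because $w$ has an affine minorant on $C$, and then it is bounded above by (2.1). Consequently

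$$
D(\operatorname{law}X_T\,\|\,\pi)=\mathbb E\,w(X_T)-H(X_T). \tag{2.6}
$$

Since $\operatorname{Ave}(X_T-X)=\gamma(X'-X)$, Lemma 2.1 gives

$$
\operatorname{Ave}w(X_T)\le(1-\gamma)w(X)+\gamma w(X').
$$

Combining this with (c) and (2.6), we obtain

$$
\operatorname{Ave}D(\operatorname{law}X_T\,\|\,\pi)\le(1-\gamma)D(\nu_0\|\pi)+\gamma D(\nu_1\|\pi).
$$

For every pair $(j,T)$ that can occur, $M_jX_T=M_jX$. So data processing gives $D(M_j\nu_0\|M_j\pi)\le D(\operatorname{law}X_T\|\pi)$. Averaging over $(j,T)$ yields

$$
\sum_j\alpha_jD(M_j\nu_0\|M_j\pi)\le\beta\,D(\nu_0\|\pi)+\gamma\,D(\nu_1\|\pi).
$$

Let $N\to\infty$. Then $D(\nu_1\|\pi)=-\log\pi(B_N)\to0$, and $D(\nu_0\|\pi)\to D(\nu\|\pi)$ by dominated convergence. Moreover $\nu_0\to\nu$ in total variation. Lower semicontinuity on the left side gives (2.5).

**Q.E.D.**

The constant cannot be improved for any choice of $A$, $M_j$ and $\alpha_j$.

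**Theorem 2.2** *For every $A$, $M_j$ and $\alpha_j$ there is a program $(P)$ with the following property. Its central law is not a point mass, and (2.5) is an equality for every $\nu$ with $D(\nu\|\pi)<\infty$.*

**Proof.** Let $g$ attain the maximum in (2.4). Take $b=0$ and $c=0$. Let $f_i$ be zero on the closed interval between $0$ and $g_i$, and $+\infty$ elsewhere. By the minimality of $g$, the feasible set is the segment $[0,g]$ in the real case and the pair $\{0,g\}$ in the integer case.

If $M_jg=0$, then $M_j$ is constant on this set and the $j$th relative entropy vanishes. Otherwise $M_j$ is injective on it, and the $j$th relative entropy equals $D(\nu\|\pi)$.

**Q.E.D.**

## 3 Central law under perturbation: Simultaneous changes

In this section $\mathcal P$ is bounded. Let $r$ be the largest number of nonzero entries in a vector of $\mathcal G$. In the real case $r\le m+1$, whatever the number of variables.

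We use Theorem 2.1 in its dual form, which is an inequality of Brascamp–Lieb type. The passage between the two forms is that of Carlen and Cordero-Erausquin [8].

**Lemma 3.1** *Suppose that $\beta\le1$ and that $X$ has a central law $\pi$. For bounded measurable functions $\psi_j\ge0$,*

$$
\mathbb E\prod_j\psi_j(M_jX)^{\alpha_j}\le\prod_j\big(\mathbb E\,\psi_j(M_jX)\big)^{\alpha_j}.
$$

**Proof.** By adding a positive constant that later tends to zero, we may assume that $h_j(x)=\log\psi_j(M_jx)$ is bounded. Let $\nu$ be the law proportional to $e^{\sum_j\alpha_jh_j}\pi$. Then

$$
\begin{aligned}
\log\mathbb E_\pi e^{\sum_j\alpha_jh_j}
&=\sum_j\alpha_j\mathbb E_\nu h_j-D(\nu\|\pi)\\
&\le\sum_j\alpha_j\big(\mathbb E_\nu h_j-D(M_j\nu\|M_j\pi)\big)
\le\sum_j\alpha_j\log\mathbb E_\pi e^{h_j}.
\end{aligned}
$$

The first inequality is Theorem 2.1, and the second is Jensen's inequality.

**Q.E.D.**

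### 3.1 Change the objective

Fix $\mu>0$ and consider the smoothed optimal value

$$
v(c)=-\mu\log\int_{\mathcal P}e^{-\varphi(x)/\mu}\,dx .
$$

It is analytic and concave. Its gradient is the mean $\bar x(c)$ of the central law, and its Hessian is $-1/\mu$ times the covariance matrix.

Concavity bounds the effect of a combined change $\sum_j\alpha_j\delta c^j$ when $\sum_j\alpha_j\le1$. This is the argument behind the 100 percent rule of sensitivity analysis [5]. The next theorem shows that the limit of 100 percent need only be imposed on each element of $\mathcal G$ separately.

**Theorem 3.1** *Let $\mathcal P$ be bounded and $\mu>0$. Let $\delta c^1,\dots,\delta c^k\in\mathbb R^n$ and $\alpha_j>0$ satisfy*

$$
\sum_{j:\,g^T\delta c^j\ne0}\alpha_j\le1\qquad\text{for all }g\in\mathcal G.
$$

*Then*

$$
v\Big(c+\sum_j\alpha_j\delta c^j\Big)-v(c)\ \ge\ \sum_j\alpha_j\big(v(c+\delta c^j)-v(c)\big).
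$$

**Proof.** Apply Lemma 3.1 with $M_j=(\delta c^j)^T$ and $\psi_j(s)=e^{-s/\mu}$, which is bounded on $M_j\mathcal P$. Take logarithms and multiply by $-\mu$.

**Q.E.D.**

It follows that the response of each variable to its own cost coefficient controls the entire sensitivity matrix.

**Corollary 3.1** *Let $\mathcal P$ be bounded and $\mu>0$. The matrix $S=-\partial\bar x/\partial c$ satisfies*

$$
0\preceq S\preceq r\operatorname{Diag}(S_{11},\dots,S_{nn}).
$$

**Proof.** The first inequality is the concavity of $v$. For the second, fix $u\in\mathbb R^n$ and take $\alpha_i=1/r$ and $\delta c^i=r\theta u_ie_i$ for $i=1,\dots,n$. Expand the inequality of Theorem 3.1 at $\theta=0$. The terms of first order agree, and those of second order give $u^TSu\le r\sum_iS_{ii}u_i^2$.

**Q.E.D.**

### 3.2 Change the right-hand side

Let $\operatorname{vol}(b)$ be the $(n-m)$-dimensional volume of $\{x\in\Lambda^n:Ax=b,\ x\ge0\}$ in the real case, and its cardinality in the integer case. Let $A_i$ denote the $i$th column of $A$. Passing from $b$ to $b-d_iA_i$ withdraws the resources used by $d_i$ units of activity $i$.

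**Theorem 3.2** *Suppose that $\{x:Ax=b,\ x\ge0\}$ is bounded and $\operatorname{vol}(b)>0$. For every $d\in\Lambda^n$ with $d\ge0$,*

$$
\frac{\operatorname{vol}(b-Ad)}{\operatorname{vol}(b)}\le\prod_{i=1}^n\left(\frac{\operatorname{vol}(b-d_iA_i)}{\operatorname{vol}(b)}\right)^{1/r}.
$$

**Proof.** Let $X$ be uniform on the feasible set for $b$. This is a central law with $c=0$. By translation, the ratio on the left is $\Pr(X\ge d)$, and the $i$th ratio on the right is $\Pr(X_i\ge d_i)$. Apply Lemma 3.1 with $M_i=e_i^T$, $\alpha_i=1/r$ and $\psi_i$ the indicator function of $[d_i,\infty)$.

**Q.E.D.**

Hölder's inequality alone would give the exponent $1/n$.

## 4 Central law under perturbation: Restoring centrality

For $\mu>0$, the quantity $\mu D(\nu\|\pi)$ is the amount by which $\nu$ fails to minimize the expected objective minus $\mu$ times the entropy. It is thus a natural measure of proximity to the center.

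Fix subspaces $V_1,\dots,V_k$ of $\mathbb R^n$ and positive probabilities $\alpha_j$. One step of the *heat-bath walk* draws $j$ with probability $\alpha_j$. It then replaces the current point $x$ by a sample from $\pi$ conditioned on $x+V_j$. Put

$$
\gamma=\min_{g\in\mathcal G}\sum_{j:\,g\in V_j}\alpha_j .
$$

Two choices are of particular interest.

- The *line walk* uses $V=\mathbb Rg$ for a uniformly chosen $g\in\mathcal G$. Here $\gamma=1/|\mathcal G|$.
- The *block walk* resamples a uniformly chosen set of $s$ variables, where $r\le s\le n$. Here $\gamma=\binom sr\big/\binom nr$.

**Theorem 4.1** *Let $\pi$ be a central law of $(P)$, and let $\nu_t$ be the law of the heat-bath walk after $t$ steps. If $D(\nu_0\|\pi)<\infty$, then*

$$
D(\nu_t\|\pi)\le(1-\gamma)^t\,D(\nu_0\|\pi).
$$

*Moreover, the smallest spectral gap of the walk, over all central laws with matrix $A$ that are not point masses, is exactly $\gamma$.*

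**Proof.** Choose $M_j$ with kernel $V_j$. Start from a law $\nu$ and take a step along $V_j$. The resulting law has image $M_j\nu$ under $M_j$, and its conditional laws given $M_jx$ are those of $\pi$. By the chain rule, its relative entropy is $D(M_j\nu\|M_j\pi)$. Convexity of $D$ and Theorem 2.1, with $\beta=1-\gamma$, prove the first assertion.

Next apply (2.5) to $\nu=(1+\epsilon h)\pi$, where $h$ is bounded and has mean zero. The terms of order $\epsilon^2$ give

$$
\sum_j\alpha_j\,\mathbb E_\pi\big[(\mathbb E_\pi[h\mid M_jX])^2\big]\le(1-\gamma)\,\mathbb E_\pi[h^2].
$$

The transition operator is the average of the orthogonal projections $h\mapsto\mathbb E_\pi[h\mid M_jX]$, and the left side is its quadratic form. Bounded functions are dense in $L^2(\pi)$, so the spectrum on functions of mean zero lies in $[0,1-\gamma]$. For the program in the proof of Theorem 2.2, the operator acts on these functions as multiplication by $1-\gamma$.

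**Q.E.D.**

The central solution may move a long way when the data change. Nevertheless, the number of steps needed to follow it grows only logarithmically.

**Corollary 4.1** *Let $\mathcal P$ be bounded and $\gamma>0$. The walk is within total variation distance $\epsilon$ of its target law after $t\ge\gamma^{-1}\log(D_0/(2\epsilon^2))$ steps, in each of the following situations.*

*(a) We have $\mu>0$, the walk starts from the central law for $c$, and the target is the central law for $c+\delta c$. Here*

$$
D_0=\frac1\mu\sup_{x,y\in\mathcal P}\delta c^T(x-y).
$$

*(b) We are in the integer case, the target is any central law, and the walk starts from any point $x^0\in C$. Here*

$$
D_0=\log|\mathcal P|+\frac{\varphi(x^0)-\min_{\mathcal P}\varphi}{\mu},
$$

*and the last term is omitted if $\mu=0$.*

**Proof.** In both situations the initial law has density at most $e^{D_0}$ with respect to the target. Its relative entropy is therefore at most $D_0$. Now use Theorem 4.1 and Pinsker's inequality, which bounds the total variation distance by $\sqrt{D/2}$.

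**Q.E.D.**

As an example, consider nonnegative integer tables with $s$ rows, $N\ge s$ columns, prescribed row and column sums, and total sum $U$. The elements of $\mathcal G$ are the cycles of a complete bipartite graph, and each meets at most $s$ columns. Resampling $s$ random columns therefore mixes in $O\big(\binom Ns\log(sN\log(U+1)/\epsilon)\big)$ steps. This is doubly logarithmic in $U$, whereas the bound of Dyer and Greenhill [14] for $s=2$ is logarithmic in $U$.

For a general matrix we obtain a counterpart, for sampling and counting, of optimization by Graver bases.

**Theorem 4.2** *Consider an integer linear program with integral data and finite bounds,*

$$
\min\{c^Tx:\ Ax=b,\ x^-\le x\le x^+,\ x\in\mathbb Z^n\}.
$$

*Suppose that the input, encoded in binary, also contains the list $\mathcal G$ and one optimal solution. Let $0<\epsilon<1$.*

*(a) An optimal solution whose law is within total variation distance $\epsilon$ of uniform can be generated in time polynomial in the input length and $\log(1/\epsilon)$.*

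*(b) The number of optimal solutions can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.*

**Proof.** Let $U=\max_i(x_i^+-x_i^-)$, and run the line walk with $\mu=0$. The entries of each $g\in\mathcal G$ have greatest common divisor one, so the integer points of $x+\mathbb Rg$ form the set $x+\mathbb Zg$. If $c^Tg\ne0$, the step leaves $x$ unchanged. Otherwise it draws a uniform integer from an interval found by a ratio test. Such a draw can be made with exponentially small error using polynomially many random bits. Since $\log|\mathcal P|\le n\log(U+1)$, part (a) follows from Corollary 4.1(b).

For (b) we use the standard reduction from counting to sampling [18]. Split the range of a variable that is not yet fixed into two halves. By sampling, find a half that contains at least a quarter of the optimal solutions, and estimate its share. Restrict the variable to this half, and take a sample lying in it as the new starting point. The set $\mathcal G$ and the optimal value are unchanged, so (a) applies again.

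After at most $R=n\lceil\log_2(U+1)\rceil$ rounds one point remains. The required number is the reciprocal of the product of the shares. By Hoeffding's inequality, polynomially many samples per round suffice to choose every half correctly and to estimate every share with relative error $\epsilon/(4R)$, with total failure probability at most $1/4$.

**Q.E.D.**

An *$N$-fold matrix* with blocks $B_1,B_2$ has a first block row $(B_1,\dots,B_1)$, followed by a block diagonal matrix with $N$ copies of $B_2$. For fixed integral blocks, its Graver basis can be computed in time polynomial in $N$, and the associated integer linear programs can be solved in polynomial time; see [12] and [23, Chapter 4]. Thus the additional input in Theorem 4.2 can be computed.

**Corollary 4.2** *For feasible $N$-fold integer linear programs with fixed blocks and finite bounds, conclusions (a) and (b) of Theorem 4.2 hold with only the program as input. In particular, for fixed $s$ and $s'$, they hold for the nonnegative integer $s\times s'\times N$ tables with all line sums prescribed in binary.*

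For the tables one takes $c=0$, $B_1=I$, and $B_2$ equal to the matrix of row and column sums of one layer.

Finally, Theorem 2.1 extends the edge-isoperimetric inequality of the cube to all its affine sections.

**Corollary 4.3** *Let $A$ be integral and $\mathcal P=\{x\in\{0,1\}^n:Ax=b\}$. Every nonempty $\mathcal S\subseteq\mathcal P$ is joined to $\mathcal P\setminus\mathcal S$ by at least $|\mathcal S|\log_2(|\mathcal P|/|\mathcal S|)$ edges of the polytope $\operatorname{conv}\mathcal P$.*

**Proof.** Let $\pi$ and $\nu$ be uniform on $\mathcal P$ and $\mathcal S$. For $g\in\mathcal G$, let $M_g$ have kernel $\mathbb Rg$. Theorem 2.1 with unit weights gives

$$
\log\frac{|\mathcal P|}{|\mathcal S|}=D(\nu\|\pi)\le\sum_{g\in\mathcal G}\big(D(\nu\|\pi)-D(M_g\nu\|M_g\pi)\big).
$$

A line with direction $g$ contains at most two points of $\mathcal P$, and two such points differ by $\pm g$. By the chain rule, the term for $g$ equals $(\log2)/|\mathcal S|$ times the number of these pairs with exactly one point in $\mathcal S$.

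Each pair $\{x,x+g\}$ is an edge of $\operatorname{conv}\mathcal P$. Indeed, a third point $y\in\mathcal P$ in the smallest face of the cube containing the pair would satisfy $y-x\sqsubseteq g$, contrary to the minimality of $g$.

**Q.E.D.**

In particular, these polytopes have edge expansion at least one, which is the bound proposed by Mihail and Vazirani. Kaibel [19] proved that bound for several classes, including hypersimplices and perfect matching polytopes.

## 5 Concluding remarks

We have examined how central laws of separable convex programs respond to changes in the data. As in the right-hand side bound of [17], the constants depend on the constraint matrix and remain valid as $\mu$ tends to zero. Here they also cover changes in the objective and integer variables. In the real case, for maps $M_j$ that select coordinates, they depend only on which sets of columns of $A$ are linearly dependent.

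The results have two limitations. First, they concern central laws and their means, and do not remove the discontinuity of the analytic center described in [17]. Second, $\mathcal G$ may be exponentially large, so Theorem 4.2 is not a polynomial algorithm for arbitrary integer programs. For real polytopes with many equations, other walks such as the Dikin walk [20] have better bounds.

By Theorem 4.1, the rate $\gamma$ cannot be improved for a heat-bath walk whose subspaces and probabilities are chosen from $A$ alone. It would be interesting to know how much can be gained, particularly in the integer case, by adapting this choice to the right-hand side and the objective.
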